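\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf A three-quarter power law for Kuramoto oscillators with time-varying frequencies in almost all frequency-dependent tree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge3$ Kuramoto oscillators on a tree, where the exogenous frequency of each oscillator also multiplies its coupling and may vary measurably in time within a band $[1,\rho]$. We ask how large the common coupling coefficient $\kappa$ must be to keep the relative phases bounded for all such frequencies and all initial phases. We prove that $\kappa\ge4(n\rho)^{3/4}/\sqrt{\lambda_2}$ suffices on every tree, where $\lambda_2$ is the algebraic connectivity. As $\rho\to\infty$, the exponent $3/4$ is sharp for each fixed tree that has a certain eleven-node limb, and hence for almost all trees. The proof is an explicit algorithm for retuning the frequencies. The exponent requires both branching and time variation. On stars, lines and all other trees with at most one branching node, the sharp exponent is $1/2$. With constant frequencies, a coupling of order $\rho^{1/2}$ gives frequency synchronization from all initial phases on every tree.
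\end{abstract}

\section{Introduction}\label{sec:int}
In a frequency-dependent Kuramoto network, a faster oscillator also responds more strongly to its neighbors \cite{xu}. Jafarian, Yi, Pirani, Sandberg and Johansson \cite{jaf} studied this model on trees. They gave a coupling bound for constant exogenous frequencies and initial relative phases below $\pi/2$. They also proposed an algorithm that synchronizes a star by retuning its frequencies, and they listed time-varying frequencies as future work.

A retuning in this model changes both the drive of an oscillator and the weights of its links. This raises a question opposite to the one behind their algorithm. \emph{If the frequencies can be retuned at will within a band, how strong must the coupling be so that no retuning schedule keeps the network slipping forever?}

Time-varying Kuramoto networks have mostly been analyzed under restrictions on the initial phases. Examples are the local robustness of phase locking \cite{franci}, switching frequencies on the complete graph \cite{db}, and invariance and stability under time-varying weights \cite{lu}. A discrete-time version of the model of \cite{jaf} with random frequencies is treated in \cite{jaf2}. Global results for constant parameters have been obtained from periodic Lyapunov functions \cite{leonov,smirnova} and from cell structures \cite{schiffer}. Global results on trees with time-varying frequencies are proved in \cite{mariano}, after the sine is replaced by a hybrid coupling rule. With sine coupling, even a star with constant frequencies can have slipping orbits alongside a stable locked state \cite{chen}.

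\medskip
\noindent{\it Main contributions:} Let the frequencies vary in $[1,\rho]$, and let $\kappa^*(G,\rho)$ be the supremum of the couplings at which some solution on the tree $G$ has unbounded relative phases. For a fixed tree with at least three nodes and $\rho\to\infty$, we prove the following.
\begin{itemize}
\item On every tree, the order of $\kappa^*$ is at most $\rho^{3/4}$ and at least $\rho^{1/2}$ (Propositions \ref{pr:up} and \ref{pr:low}).
\item On every tree with the limb described in Assumption \ref{ass:limb}, $\kappa^*=\Theta(\rho^{3/4})$ (Propositions \ref{pr:up} and \ref{pr:main}). Almost all trees have this limb. This is our main result.
\item On every tree with at most one node of degree three or more, $\kappa^*=\Theta(\rho^{1/2})$ (Propositions \ref{pr:low} and \ref{pr:star}).
\end{itemize}
The implied constants depend on the tree, and we do not claim that their dependence on $n$ is optimal. The larger exponent comes from a motion in which nine oscillators slowly store potential energy and then spend it on a fast revolution that leaves two others behind.

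The bound in \cite{jaf} grows linearly in $\rho$ for the worst frequencies in the band. Ours are sublinear and place no restriction on the initial phases. Since all initial phases are allowed, some links may end up near anti-phase, so our conclusion is boundedness rather than phase cohesiveness. Compared with \cite{franci,db,lu} the results are global, and compared with \cite{mariano} they keep the sine coupling. Robustness of systems with several equilibria is understood qualitatively \cite{angeli}, but we know of no earlier determination of the rate in the present problem. For comparison, Proposition \ref{pr:const} applies the classical Bakaev--Guzh technique \cite{leonov,smirnova} to show that order $\rho^{1/2}$ always suffices for constant frequencies.

Section \ref{sec:pre} states the problem. Section \ref{sec:coup} gives the bounds for general trees and for trees with at most one branching node. Section \ref{sec:alg} constructs the retuning algorithm, Section \ref{sec:ex} works through one of its steps, and Section \ref{sec:con} concludes.

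\section{Preliminaries and problem formulation}\label{sec:pre}
Let $G$ be a tree with $n$ nodes, $m=n-1$ edges and incidence matrix $B\in\R^{n\times m}$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $BB^T$. Those of $B^TB$ are then $\lambda_2,\dots,\lambda_n$. For $y\in\R^m$ and every edge $k$,
\begin{equation}\label{eq:tree}
\|By\|\ge\sqrt{\lambda_2}\,\|y\|,\qquad |y_k|\le\tfrac12\|By\|_1\le\tfrac{\sqrt n}{2}\|By\|.
\end{equation}
The second estimate holds because the entries of $By$ sum to $y_k$ on one side of edge $k$ and to $-y_k$ on the other. It implies $\lambda_2\ge4/n^2$.

\medskip
\noindent{\bf Notation.} The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $\mathcal N_i$ is the set of neighbors of node $i$. The sine of a vector is taken entry by entry.

\subsection{Problem formulation}
The phases $\theta_i\in\R$ obey the model of \cite{jaf} with time-varying frequencies,
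\begin{equation}\label{eq:model}
\dot\theta_i=\omega_i(t)\,q_i(\theta),\qquad q_i(\theta)=1-\kappa\sum_{j\in\mathcal N_i}\sin(\theta_i-\theta_j),\qquad\kappa>0.
\end{equation}
We call $q_i$ the \emph{force} on node $i$. Note that $\sum_iq_i=n$. The following two assumptions hold throughout.

\begin{assumption}\label{ass:tree}
$G$ is a tree with $n\ge3$ nodes.
\end{assumption}
\begin{assumption}\label{ass:band}
Each $\omega_i$ is a measurable function from $[0,\infty)$ to $[1,\rho]$.
\end{assumption}
Any positive band $[\omega_{\min},\omega_{\max}]$ reduces to this one, with $\rho=\omega_{\max}/\omega_{\min}$, by a change of time unit that leaves $\kappa$ unchanged. Solutions are absolutely continuous, and statements about derivatives hold almost everywhere.

Let $x=B^T\theta$ be the vector of relative phases. A \emph{cell} is a set $\{x:|x_k-\ell_k\pi|<\pi/2\text{ for all }k\}$ with $\ell\in\mathbb Z^m$.

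\begin{definition}
A solution \emph{settles} if $x(t)$ eventually stays in one cell. It \emph{slips} if $x(t)$ is unbounded. The threshold $\kappa^*(G,\rho)$ is the supremum of those $\kappa$ for which some frequencies satisfying Assumption \ref{ass:band} and some initial phases give a slipping solution. It is zero if there are none.
\end{definition}

To construct solutions, it is enough to construct curves. Suppose that a curve $\theta(\tau)$, $\tau\ge0$, satisfies
\begin{equation}\label{eq:rates}
\frac{d\theta_i}{d\tau}=w_i(\tau)q_i(\theta),\qquad\inf_{i,\tau}w_i(\tau)>0,\qquad\max_iw_i(\tau)\le\rho\min_iw_i(\tau),
\end{equation}
with piecewise continuous \emph{rates} $w_i$. The time change $dt=\min_iw_i\,d\tau$ turns it into a solution of \eqref{eq:model} on $[0,\infty)$, with $\omega_i=w_i/\min_jw_j\in[1,\rho]$.

\section{The coupling strength}\label{sec:coup}
We use the same potential as \cite{jaf},
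\[
V=\sum_{k=1}^m(1-\cos x_k),
\]
but we follow it near all of its critical points. Fix $0<r\le\frac12$ and put $S_r=\{x:\|\sin x\|\le r\}$. An \emph{excursion} is a maximal open time interval spent outside $S_r$ after the first visit to $S_r$. It is \emph{long} if some $\cos x_k$ vanishes during it. After the first visit, the solution can leave its cell only during a long excursion. Since $\dot x$ is bounded, a bounded time interval contains only finitely many long excursions.

\begin{lemma}\label{lem:exc}
Let $\kappa\ge\frac2r\sqrt{n\rho/\lambda_2}$. Then every solution visits $S_r$ at arbitrarily large times, and each long excursion lowers $V$ by at least
\[
D=\sqrt{\frac{2}{3n\rho}}.
\]
\end{lemma}
\begin{proof}
Let $g=B\sin x=\nabla_\theta V$ and $N=(\sum_i\omega_ig_i^2)^{1/2}\ge\|g\|$. Outside $S_r$, \eqref{eq:tree} gives $\kappa N\ge\kappa r\sqrt{\lambda_2}\ge2\sqrt{n\rho}$. By the Cauchy--Schwarz inequality,
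\[
\dot V=\sum_i\omega_ig_i-\kappa N^2\le\sqrt{n\rho}\,N-\kappa N^2\le-\tfrac12\kappa N^2\le-\tfrac12\kappa\lambda_2r^2.
\]
As $V$ is bounded, the first claim follows. Still outside $S_r$, for an edge $k=\{i,j\}$,
\[
|\dot x_k|=|\omega_iq_i-\omega_jq_j|\le\sqrt{2\rho}\Big(\sum_l\omega_lq_l^2\Big)^{1/2}\le\sqrt{2\rho}\,(\sqrt{n\rho}+\kappa N)\le\tfrac32\sqrt{2\rho}\,\kappa N.
\]
Also $|\sin x_k|\le\frac{\sqrt n}2N$ by \eqref{eq:tree}. Therefore
\begin{equation}\label{eq:cos}
\Big|\frac d{dt}\cos x_k\Big|\le\tfrac34\sqrt{2n\rho}\,\kappa N^2\le-\tfrac32\sqrt{2n\rho}\;\dot V.
\end{equation}
At both ends of an excursion $|\cos x_k|\ge\sqrt3/2$. If $\cos x_k$ vanishes in between, its total variation is at least $\sqrt3$. Integrating \eqref{eq:cos} gives the second claim.
\end{proof}

\begin{proposition}\label{pr:up}
Under Assumptions \ref{ass:tree}--\ref{ass:band}, every solution of \eqref{eq:model} settles if
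\[
\kappa\ge\frac{4(n\rho)^{3/4}}{\sqrt{\lambda_2}}.
\]
\end{proposition}
\begin{proof}
Lemma \ref{lem:exc} applies with $r=\frac12(n\rho)^{-1/4}$, and $D>2r^2$. Let $\nu$ be the number of edges with $\cos x_k<0$, which is constant on each cell. On $S_r$,
\[
|V-2\nu|\le\sum_k(1-|\cos x_k|)\le\|\sin x\|^2\le r^2.
\]
A long excursion starts and ends in $S_r$ and lowers $V$ by more than $2r^2$, so it strictly lowers $\nu$. Hence there are at most $n-1$ long excursions.
\end{proof}

Constant frequencies never require a coupling of this order.

\begin{proposition}\label{pr:const}
Under Assumptions \ref{ass:tree}--\ref{ass:band}, suppose that the $\omega_i$ are constant and $\kappa>\frac\pi2n\sqrt{\rho\lambda_n/\lambda_2}$. Then, for all initial phases, $x(t)$ converges and every $\dot\theta_i(t)$ tends to $\Omega=n/\sum_j\omega_j^{-1}$.
\end{proposition}
\begin{proof}
Let $\boldsymbol\omega=\operatorname{diag}(\omega_i)$ and $A=B^T\boldsymbol\omega B$. The spectrum of $A$ lies in $[\lambda_2,\rho\lambda_n]$. The vector $\mathbf 1-\Omega\boldsymbol\omega^{-1}\mathbf 1$ has zero sum and $1$-norm at most $2n$. It therefore equals $Bf$ for some $f$, and $|f_k|\le n$ by \eqref{eq:tree}. Put $F_k(s)=\kappa\sin s-f_k$ and $F=(F_k(x_k))_k$. Then
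\[
\dot\theta=\Omega\mathbf 1-\boldsymbol\omega BF,\qquad\dot x=-AF.
\]
Following the Bakaev--Guzh technique, choose $\gamma_k$ so that $F_k+\gamma_k|F_k|$ has mean zero over a period. Since $|F_k(s)|+|F_k(-s)|\ge2\kappa|\sin s|$, the mean of $|F_k|$ is at least $2\kappa/\pi$. Thus $|\gamma_k|\le\pi n/(2\kappa)$. The function $W=\sum_k\int_0^{x_k}(F_k+\gamma_k|F_k|)\,ds$ is bounded, and
\[
\dot W\le-F^TAF+\frac{\pi n}{2\kappa}\|F\|\,\|AF\|\le-\Big(1-\frac{\pi n}{2\kappa}\sqrt{\rho\lambda_n/\lambda_2}\Big)F^TAF.
\]
So $\|F\|^2$ is integrable in time. It is also uniformly continuous, hence $F\to0$. The zeros of the periodic map $x\mapsto F$ are isolated, so $x$ converges.
\end{proof}

The next lower bound rests on a simple fact: two neighbors in anti-phase exert no net force on a node, whatever its phase.

\begin{proposition}\label{pr:low}
Under Assumption \ref{ass:tree}, if $1\le\kappa\le\sqrt\rho/(8n)$, then some piecewise continuous frequencies in $[1,\rho]$ admit a slipping solution.
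\end{proposition}
\begin{proof}
Take a leaf $u$, its neighbor $o$, and another neighbor $v$ of $o$. Let $K$ be the component of $o$ in $G-\{u,v\}$. Start with $\theta_u=\pi$ and all other phases zero.

For $0\le\tau\le1$, set $\theta_i=2\pi\tau$ on $K$ and give all other nodes the rate $1/(4n^2\kappa^2)$. Since $|q_i|\le n\kappa$, these other nodes move by at most $d=1/(4n\kappa)$. Hence $|q_o-1|\le2\kappa d\le\frac12$, while $q_i=1$ on $K\setminus\{o\}$. The rates on $K$ lie in $[4\pi/3,4\pi]$, so the ratio of any two rates is at most $16\pi n^2\kappa^2\le\rho$.

For $1\le\tau\le2$, move each phase at constant speed to $\theta_i(0)+1+2\pi$ if $i\in K$, and to $\theta_i(0)+1$ otherwise. Each relative phase stays within $2d$ of a multiple of $\pi$. All speeds and all forces thus lie in $[\frac12,\frac32]$, and the ratio of any two rates is at most $9\le\rho$.

At $\tau=2$ the relative phases have their initial values modulo $2\pi$, and $\theta_o-\theta_u$ has gained $2\pi$. Repeat the construction and apply \eqref{eq:rates}.
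\end{proof}

\subsection{Effects of the graph structure: stars, lines and starlike trees}
Call a tree \emph{starlike} if at most one node has degree three or more. This includes stars and lines. On such trees, the potential that retuning can build up inside a cell has a bound independent of $\rho$.

\begin{lemma}\label{lem:star}
Let $G$ be starlike. If a solution stays in one cell on $[t_1,t_2]$, then
\[
V(t_2)-V(t_1)\le5\pi n^2/\kappa.
\]
\end{lemma}
\begin{proof}
The tree is a union of paths that meet only at a node $o$. Subtract fixed multiples of $\pi$ from the phases to obtain variables $\vartheta_i$ that differ by less than $\pi/2$ across every edge. On one of the paths, number the nodes $0,1,\dots,l$, starting from $o$. For $1\le j\le l$ put $\xi_j=\vartheta_{j-1}-\vartheta_j$ and $n_j=l-j+1$. Then
\[
F_j:=q_j+\dots+q_l=n_j+s_j\kappa\sin\xi_j,
\]
where the sign $s_j=\pm1$ is fixed by the cell. Put $F_{l+1}=0$. Let $\Xi_j:\R\to[-\frac\pi2,\frac\pi2]$ be the inverse of the monotone map $\xi_j\mapsto F_j$, extended continuously by constants. Set $Z_j=\Xi_1+\dots+\Xi_j$ and $Z_0=0$.

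For a nondecreasing $C^1$ function $Y:\R\to\R$, define
\[
\Psi_j=\int_0^{F_j}\Big[Y\big(\vartheta_{j-1}+Z_{j-1}(p)\big)-Y\big(\vartheta_j+Z_j(p)\big)\Big]dp.
\]
Let $I$ be the sum of the $\Psi_j$ over all edges of all paths. The integrand vanishes at $p=F_j$, so the upper limit contributes nothing on differentiation. Consequently
\[
\frac{\partial I}{\partial\vartheta_j}=-\int_{F_{j+1}}^{F_j}Y'\big(\vartheta_j+Z_j(p)\big)\,dp\quad(j\ge1),\qquad\frac{\partial I}{\partial\vartheta_o}=Y'(\vartheta_o)(n-q_o).
\]
Since $F_j-F_{j+1}=q_j$ and $\dot\vartheta_i=\omega_iq_i$, it follows that $I-nY(\vartheta_o)$ is nonincreasing on $[t_1,t_2]$.

Choose $Y$ with total increase at most $4\pi n$ such that $Y'=1$ within distance $(n-1)\pi$ of each of $\vartheta_o(t_1)$ and $\vartheta_o(t_2)$. Then $I(t_2)-I(t_1)\le4\pi n^2$. All arguments of $Y$ in $I$ lie within $(n-1)\pi$ of $\vartheta_o$. At the times $t_1$ and $t_2$ we therefore have
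\[
\Psi_j=\int_0^{F_j}\big(\xi_j-\Xi_j(p)\big)\,dp.
\]
This is a function of $\xi_j$ with derivative $F_j$. So $I=\kappa V+\sum n_j\xi_j+\text{const}$ at both times, with the same constant. The sum $\sum n_j\xi_j$ over all edges changes by at most $\pi n^2$, and the claim follows.
\end{proof}

\begin{proposition}\label{pr:star}
Under Assumptions \ref{ass:tree}--\ref{ass:band}, if $G$ is starlike and $\kappa\ge20n^{5/2}\sqrt\rho$, then every solution settles. Hence $\kappa^*(G,\rho)=\Theta(\rho^{1/2})$ as $\rho\to\infty$.
\end{proposition}
\begin{proof}
As $\lambda_2\ge4/n^2$, Lemma \ref{lem:exc} applies with $r=\frac12$. Each long excursion lowers $\kappa V$ by at least $\kappa D>16n^2$. Between two consecutive long excursions, $\kappa V$ rises by at most $5\pi n^2<16n^2$, by Lemma \ref{lem:star}. Since $V$ is bounded, there are finitely many long excursions. The matching lower bound is Proposition \ref{pr:low}.
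\end{proof}

\section{A retuning algorithm that attains the exponent $3/4$}\label{sec:alg}
We now show that Proposition \ref{pr:up} has the right exponent on the following trees.

\begin{assumption}\label{ass:limb}
Some node $o$ is adjacent to two leaves $u,v$ and to two nodes $h_1,h_2$. Each $h_i$ has exactly three further neighbors $P_i,Q_i,R_i$, all of them leaves.
\end{assumption}
Any other branches may be attached at $o$, and the smallest example has eleven nodes. A \emph{limb} at a node is a rooted tree formed by that node and some of its branches. Schwenk \cite{schwenk} proved that the proportion of unlabeled $n$-node trees having a prescribed limb tends to one as $n\to\infty$. In this sense almost all trees satisfy Assumption \ref{ass:limb}.

\begin{proposition}\label{pr:main}
Under Assumptions \ref{ass:tree} and \ref{ass:limb}, there are constants $\kappa_0$ and $C_0$, depending only on $G$, with the following property. If $\kappa\ge\kappa_0$ and $\rho\ge C_0\kappa^{4/3}$, then some piecewise continuous frequencies in $[1,\rho]$ admit a solution with $\theta_o-\theta_u\to\infty$. Hence
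\[
\kappa^*(G,\rho)=\Theta(\rho^{3/4})\qquad\text{as }\rho\to\infty.
\]
\end{proposition}

For the proof we build a reference curve on which every moving node moves in the direction of its force. We then track this curve with rates that satisfy \eqref{eq:rates}.

\subsection{One step}
Call $\{h_i,P_i,Q_i,R_i\}$ \emph{leg} $i$. Call every node other than $o$ and the eight leg nodes a \emph{passenger}. In particular, $u$ and $v$ are passengers. Let $\theta^*$ equal $\pi$ at $v$ and at $h_i,Q_i,R_i$ for $i=1,2$, and zero elsewhere. Write
\[
\theta=\theta^*+\phi/\kappa,\qquad s_{ij}=\cos(\theta_i^*-\theta_j^*)\in\{\pm1\}.
\]
In these coordinates the force and its linearization are
\begin{equation}\label{eq:lin}
q_i(\phi)=1-\kappa\sum_{j\in\mathcal N_i}s_{ij}\sin\frac{\phi_i-\phi_j}\kappa,\qquad\bar q_i(\phi)=1-\sum_{j\in\mathcal N_i}s_{ij}(\phi_i-\phi_j).
\end{equation}
Ignore the passengers for the moment, and let the name of a node also stand for its $\phi$-coordinate. Then
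\begin{equation}\label{eq:forces}
\begin{gathered}
\bar q_o=1+2o-h_1-h_2,\qquad\bar q_{h_i}=1+Q_i+R_i-P_i-o,\\
\bar q_{P_i}=1+P_i-h_i,\qquad\bar q_{Q_i}=1+h_i-Q_i,\qquad\bar q_{R_i}=1+h_i-R_i.
\end{gathered}
\end{equation}
Exchanging the two legs, or the names $Q_i$ and $R_i$, preserves $\theta^*$ and \eqref{eq:forces}.

The \emph{posture} $\Phi(z,a,M)$, with position $z$, stride $a$ and margin $M$, has $o=z$. Its other coordinates are $z$ plus the following offsets.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
 & $h_i$ & $P_i$ & $Q_i$ & $R_i$\\\hline
leg 1 & $a$ & $a+M-1$ & $3M-3$ & $a-M+1$\\
leg 2 & $-a-M+1$ & $-\frac{M+1}2$ & $a+\frac{9M-7}2$ & $-a-2M+2$\\\hline
\end{tabular}
\end{center}
A \emph{step} from this posture consists of four stages, each of unit length in $\tau$. In each stage, the \emph{active} nodes listed in Table 1 move at constant speed by the given displacement. The other nodes stay fixed.
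\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|l|}\hline
Stage & Active nodes & Displacement & Their forces $\bar q$\\\hline
1 & $o,h_1,R_1,h_2,R_2$ & $a-\frac{M+1}2$ & $M,M,M,3M,M$\\\hline
2 & $o$ & $2M$ & from $M$ to $5M$\\\hline
3 & $h_1$ & $-2a+\frac{17M-7}2$ & $-M$\\
  & $h_2,P_2,R_2$ & $2a-\frac{9M-7}2$ & $M,M,M$\\\hline
4 & $Q_1$ & $4M$ & from $5M$ to $M$\\\hline
\end{tabular}\\[1mm]
{\small Table 1: One step.}
\end{center}

\begin{lemma}\label{lem:step}
During a step, the forces \eqref{eq:forces} on the active nodes are those in Table 1. At the end of the step, exchange the names $Q_1$ and $R_1$, and then exchange the legs. The result is the posture $\Phi(z^+,a^+,M)$, where
\begin{equation}\label{eq:update}
z^+=z+a+\frac{3M-1}2,\qquad a^+=a+\frac{9-15M}2.
\end{equation}
Each of the nine nodes is active in at least one of any two consecutive steps.
\end{lemma}
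\begin{proof}
Take $z=0$. Substituting the posture into \eqref{eq:forces} gives the first row of forces. These five forces are unchanged by the common translation in stage 1. After that stage $h_2=-\frac{3M-1}2$, so $\bar q_{P_2}=M$.

Stage 2 raises $\bar q_o$ by $4M$. It lowers $\bar q_{h_1}$ and $\bar q_{h_2}$ by $2M$, to $-M$ and $M$. Stage 3 leaves the forces on its active nodes unchanged. It ends with $h_1=8M-4$, so that $\bar q_{Q_1}=5M$. Stage 4 lowers this force to $M$. The final coordinates are $o=z^+$ and
\begin{align*}
(h_1,P_1,Q_1,R_1)&=\big(8M-4,\ a+M-1,\ 7M-3,\ 2a-\tfrac{3M-1}2\big),\\
(h_2,P_2,Q_2,R_2)&=\big(2a-6M+4,\ 2a-5M+3,\ a+\tfrac{9M-7}2,\ 2a-7M+5\big).
\end{align*}
Subtracting $z^+$ and renaming gives the offsets with stride $a^+$. The only nodes that did not move are $P_1$ and $Q_2$. They are renamed $P_2$ and $Q_1$, so they move in the next step.
\end{proof}

By \eqref{eq:update}, the stride grows when $M<3/5$, however large it already is. This is how the network stores energy.

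We now add the passengers to the posture. Root the tree at $o$. For a passenger $j$ with parent $i$, let $n_j$ be the number of nodes in the subtree rooted at $j$, and set
\begin{equation}\label{eq:pass}
\phi_j=\phi_i-s_{ij}\,n_j\frac M{2n}.
\end{equation}
Passengers move rigidly with $o$, so they are active in stages 1 and 2. By \eqref{eq:lin}, each has $\bar q_j=1+M/(2n)$. Their contributions to $\bar q_o$ have absolute values summing to $(n-9)M/(2n)<M/2$. They do not affect the legs.

\subsection{The schedule}
From here on, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $G$. We first fix a sufficiently small $\delta>0$, and then take $\kappa$ sufficiently large. Put
\begin{equation}\label{eq:scales}
a_*=\delta\kappa^{2/3},\qquad M_*=\frac{\delta a_*^2}\kappa=\delta^3\kappa^{1/3}.
\end{equation}
The reference curve $\bar\phi(\tau)$ starts at $\Phi(0,2a_*,\frac12)$ and is a sequence of steps. When the margin changes between two steps, $\bar\phi$ jumps to the posture with the same $z$ and $a$ and the new margin.

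\medskip
\noindent{\it Algorithm 1.} Repeat the following cycle.
\begin{enumerate}
\item \emph{Accelerate.} Starting with $M=\frac12$, take a step and replace $M$ by $\min\{(1+\delta)M,M_*\}$. Continue until $M=M_*$.
\item \emph{Sprint.} Take steps with $M=M_*$. At the start, \emph{release} $u$ and $v$: they stay fixed until $o$ has advanced by exactly $2\pi\kappa$. At that instant, add $2\pi\kappa$ to their $\phi$-coordinates and subtract $2\pi$ from $\theta_u^*$ and $\theta_v^*$. This changes no phase and restores \eqref{eq:pass}. From then on $u$ and $v$ move with $o$ again. Finish the current step.
\item \emph{Decelerate.} Replace $M$ by $\max\{M/(1+\delta),\frac12\}$ and take a step. Continue until $M=\frac12$.
\item \emph{Recharge.} Take steps with $M=\frac12$ until $a\ge2a_*$.
\end{enumerate}
A node that is neither active nor released is called \emph{resting}. A prime denotes $d/d\tau$.

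\begin{lemma}\label{lem:ref}
Each cycle has finitely many steps, each sprint has at most $7\kappa/a_*$ steps, and $a_*\le a\le3a_*$ throughout. Each jump of $\bar\phi$ caused by a change of margin has size $O(\delta M)$. For an active node, $\bar\phi_i'$ and $q_i(\bar\phi)$ have the same sign, and
\begin{equation}\label{eq:active}
M\le|\bar\phi_i'|\le Ca_*,\qquad\frac M{4n}\le|q_i(\bar\phi)|\le CM.
\end{equation}
For a resting node, $|q_i(\bar\phi)|\le Ca_*$.
\end{lemma}
\begin{proof}
Suppose a cycle starts with $2a_*\le a\le2a_*+1$. As long as $a\ge a_*$, each step advances $o$ by at least $a_*$. The sprint then takes at most $2\pi\kappa/a_*+1\le7\kappa/a_*$ steps. A step changes $a$ by at most $8M$, and the margins in parts 1 and 3 sum to $O(M_*/\delta)$. The total variation of $a$ in parts 1--3 is therefore
\[
O\big(M_*/\delta+M_*\kappa/a_*\big)=O(\delta a_*).
\]
For small $\delta$, induction over the steps keeps $a$ in $[a_*,3a_*]$.

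Only $O(1/\delta)$ steps in parts 1--3 increase $a$, each by at most $3/4$. A single sprint step lowers it by $(15M_*-9)/2$. So $a<2a_*$ after part 3 when $\kappa$ is large. Each recharging step adds $3/4$, and the cycle ends with $2a_*\le a\le2a_*+1$ again. The bound on the jumps holds because the posture is affine in $M$.

Since $M\le M_*=\delta^2\kappa^{-1/3}a_*$, the displacements in Table 1 have the signs of the listed forces and satisfy the first part of \eqref{eq:active}. Across any edge that does not end at a released node, $|\bar\phi_i-\bar\phi_j|\le Ca_*$. On these edges the linearization \eqref{eq:lin} has error $O(a_*^3/\kappa^2)=O(\delta^3)$.

During a release, $u$ and $v$ contribute to $q_o$ with opposite signs $s_{ou}=1$ and $s_{ov}=-1$. Their joint contribution has absolute value
\[
\kappa\Big|\sin\frac{\bar\phi_o-\bar\phi_u}\kappa-\sin\frac{\bar\phi_o-\bar\phi_v}\kappa\Big|\le|\bar\phi_u-\bar\phi_v|=\frac Mn,
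\]
which is no more than was allowed for them after \eqref{eq:pass}. The force estimates now follow from Table 1, the passenger forces and $M\ge\frac12$, for $\delta$ small.
\end{proof}

\subsection{Tracking with frequencies in the band}
The reference curve holds some nodes still, which positive frequencies cannot do. We let those nodes drift slowly and correct their errors when they are next active.

\begin{proof}[Proof of Proposition \ref{pr:main}]
Let $\phi(0)=\bar\phi(0)$, write $\eps=\phi-\bar\phi$, and define $\phi$ by
\begin{equation}\label{eq:track}
\phi_i'=\begin{cases}
\bar\phi_i'-\eps_i&\text{if $i$ is active},\\[1mm]
(\delta M/a_*)\,q_i(\phi)&\text{if $i$ is resting},\\[1mm]
(\delta a_*M_*/\kappa^2)\,q_i(\phi)&\text{if $i$ is released}.
\end{cases}
\end{equation}
The change of coordinates at the end of a release is applied to both $\phi$ and $\bar\phi$. Apart from this, $\phi$ does not jump. The right side of \eqref{eq:track} is globally Lipschitz in $\phi$, so this defines a continuous curve $\theta(\tau)$ for all $\tau\ge0$. By \eqref{eq:lin},
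\begin{equation}\label{eq:lip}
|q_i(\phi)-q_i(\bar\phi)|\le2n\|\eps\|_\infty.
\end{equation}

\emph{The error stays small.} As long as $\|\eps\|_\infty\le M$, Lemma \ref{lem:ref} and \eqref{eq:lip} give four facts.
\begin{itemize}
\item A resting node has $|q_i(\phi)|\le Ca_*$, so its error changes by $O(\delta M)$ per stage.
\item A released node has $|q_i(\phi)|\le1+\kappa$, and a release lasts $O(\kappa/a_*)$ stages. Its error changes by $O(\delta M_*)$ over the whole release, during which $M=M_*$.
\item A change of margin changes each error by $O(\delta M)$. It changes $M$, up or down, by a factor of at most $1+\delta$.
\item An active node has $\eps_i'=-\eps_i$, so a complete active stage multiplies its error by $e^{-1}$.
\end{itemize}
Fix a node $i$. Before its first complete active stage, and between any two consecutive ones, there are $O(1)$ resting stages, at most two changes of margin, and at most one release of $i$. For $o$ and the legs this follows from Lemma \ref{lem:step}. For passengers it holds because they move with $o$ except during their release, when $M$ is constant.

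Let $\eta_l$ be the value of $|\eps_i|/M$ at the start of the $l$-th complete active stage of $i$. Then $\eta_1=O(\delta)$ and, for small $\delta$,
\[
\eta_{l+1}\le(1+\delta)^2\big(e^{-1}\eta_l+C\delta\big)\le\tfrac12\eta_l+2C\delta.
\]
Between these instants, $|\eps_i|/M\le(1+\delta)^2(\eta_l+C\delta)$. Hence
\begin{equation}\label{eq:err}
\|\eps\|_\infty=O(\delta M),
\end{equation}
with a constant independent of $\delta$, $\kappa$ and the number of steps. For small $\delta$ this bound is below $M/2$. The condition $\|\eps\|_\infty\le M$ can thus fail neither by continuous motion nor at a jump, and \eqref{eq:err} holds for all $\tau$.

\emph{The rates fit in the band.} Combine \eqref{eq:active}, \eqref{eq:lip} and \eqref{eq:err}, with $\delta$ small. For an active node, $\phi_i'$ and $q_i(\phi)$ have the same sign, and
\[
M/2\le|\phi_i'|\le Ca_*,\qquad M/(8n)\le|q_i(\phi)|\le CM.
\]
Thus $\phi_i'=w_iq_i(\phi)$ with $c\le w_i\le Ca_*/M$. The rates of the other nodes are given in \eqref{eq:track}, and they are smaller than $c$ for large $\kappa$. Outside a release,
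\[
\frac{\max_iw_i}{\min_iw_i}\le\frac{Ca_*^2}{\delta M^2}\le4C\delta\,\kappa^{4/3}.
\]
During a release the smallest rate is that of $u$ and $v$, because $a_*\le\kappa$. Then
\[
\frac{\max_iw_i}{\min_iw_i}\le\frac{C\kappa^2}{\delta M_*^2}=C\delta^{-7}\kappa^{4/3}.
\]
The rates are piecewise continuous and bounded away from zero. Passing from $\phi$ to $\theta$ divides all of them by $\kappa$. So \eqref{eq:rates} holds whenever $\rho\ge C_0\kappa^{4/3}$, where $C_0=C\delta^{-7}$.

Each cycle lowers $\theta_u^*$ by $2\pi$ and ends with $\phi_o-\phi_u=O(1)$. Within a cycle, $\phi_o-\phi_u=O(\kappa)$. Therefore $\theta_o-\theta_u\to\infty$. Taking $\kappa=(\rho/C_0)^{3/4}$ gives the lower bound on $\kappa^*$ for large $\rho$, and Proposition \ref{pr:up} gives the upper bound.
\end{proof}

\begin{remark}[Retuning at isolated instants]
The frequencies in Proposition \ref{pr:main} can be taken piecewise constant. Sample the rates on a grid of mesh at most $\Delta$ that contains the ends of all stages and releases, and hold them between grid points. For fixed $\kappa$, all rates and velocities are bounded and the forces are Lipschitz. For small $\Delta$, an active node therefore satisfies $|\eps_i'+\eps_i|\le\delta M$. This adds $O(\delta)$ to the recursion for $\eta_l$ and leaves the rest of the proof unchanged.
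\end{remark}

\begin{remark}[Origin of the exponent]
Recharging at stride $a$ uses a frequency ratio of order $a^2$. That stride pays for one revolution at a margin $M$ of order $a^2/\kappa$. Holding $u$ and $v$ nearly still during the revolution uses a ratio of order $(\kappa/M)^2=\kappa^4/a^4$. The two ratios balance at $a=\kappa^{2/3}$, where both equal $\kappa^{4/3}$.
\end{remark}

\section{A worked example}\label{sec:ex}
Table 2 lists the exact reference coordinates during one recharging step, with $z=0$, $a=10$ and $M=\frac12$. Passengers are omitted.
\begin{center}
\begin{tabular}{|l|r|rrrr|rrrr|}\hline
 & $o$ & $h_1$ & $P_1$ & $Q_1$ & $R_1$ & $h_2$ & $P_2$ & $Q_2$ & $R_2$\\\hline
Start & $0$ & $10$ & $9.5$ & $-1.5$ & $10.5$ & $-9.5$ & $-0.75$ & $8.75$ & $-9$\\
Stage 1 & $9.25$ & $19.25$ & $9.5$ & $-1.5$ & $19.75$ & $-0.25$ & $-0.75$ & $8.75$ & $0.25$\\
Stage 2 & $10.25$ & $19.25$ & $9.5$ & $-1.5$ & $19.75$ & $-0.25$ & $-0.75$ & $8.75$ & $0.25$\\
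Stage 3 & $10.25$ & $0$ & $9.5$ & $-1.5$ & $19.75$ & $21$ & $20.5$ & $8.75$ & $21.5$\\
Stage 4 & $10.25$ & $0$ & $9.5$ & $0.5$ & $19.75$ & $21$ & $20.5$ & $8.75$ & $21.5$\\\hline
\end{tabular}\\[1mm]
{\small Table 2: Coordinates at the start and after each stage.}
\end{center}
The only backward move is that of $h_1$ in stage 3, where its linearized force is $1-1.5+19.75-9.5-10.25=-0.5$. After the step, leg 2 is in front and the stride is $21-10.25=10.75$, in agreement with \eqref{eq:update}.

\section{Conclusions}\label{sec:con}
We have studied the coupling needed to exclude slipping in a frequency-dependent tree network, for all initial phases and all frequencies varying in $[1,\rho]$. For a fixed tree with at least three nodes, its order is between $\rho^{1/2}$ and $\rho^{3/4}$. Starlike trees attain the lower order. Trees satisfying Assumption \ref{ass:limb}, and hence almost all trees, attain the upper one. Tests on stars and lines, or with constant frequencies, therefore underestimate how the worst-case coupling of a typical tree grows with $\rho$.

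Our slipping solutions start with some links near anti-phase and use frequencies chosen by feedback, so they describe the worst case and not typical operation. It remains open whether any tree has an exponent strictly between $1/2$ and $3/4$, and how the threshold depends on $n$.

\end{document}
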